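\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\Ut}{\tilde U}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Flow IV Revisited: A Short Proof of Counterfactual\\
Identifiability Under Corrected Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that fits the data is useful for counterfactual reasoning only if the
data determine its counterfactuals. The Flow IV theorem of Braun, Pe\~na and
Daoud asserts that they do when the outcome function is triangular and monotone
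and a strong instrument is available. We show that the theorem is false as
printed, already for scalar variables. Its proof uses two properties of the
treatment equation that do not follow from its hypotheses, and neither can be
dropped. With these properties stated as assumptions, we give a short proof of
the full conclusion in every dimension. We exchange the instrument with an
independent copy and compute the mean of one bounded function. The proof needs
no densities, conditional distributions, Rosenblatt transforms or induction on
coordinates, and it cites no uniqueness theorem for transport maps. For
continuous flows with fully supported noise, it also yields a necessary and
sufficient condition on the strength of the instrument.
\end{abstract}

\section{Introduction}

Many decisions turn on what would have happened to one individual under a
different treatment. To answer such a question, one recovers the individual's
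latent noise from the observed outcome and evaluates the outcome function at
the new treatment. The outcome function must therefore be known up to a
relabelling of the noise. Hidden confounding makes this difficult, because a
change in the observed outcomes may come from the treatment or from the kind
of individual who receives it.

An instrumental variable (IV) helps to separate these two explanations.
Theorem~1 of \citet{flowiv} states that a strong IV identifies a triangular
monotone outcome function up to such a relabelling. This result is the basis of
their Flow IV method. Their proof conditions on the instrument and the
treatment, constructs two Rosenblatt transforms, and compares them with the
outcome functions one coordinate at a time.

The printed statement cannot be proved, because it has counterexamples. Its
proof relies on two further properties: (i) the instrument can move every
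individual to every treatment, and (ii) an individual's observed instrument and
treatment determine their treatment under other values of the instrument. We
show that the conclusion can fail when either is missing. Under both, we prove
it by a simpler route. We draw the instrument twice for the same individual.
The symmetry between the two draws gives a map that preserves a probability
distribution, and a one-line identity shows that this map cannot move any mass.

Section~\ref{sec:background} describes the model and earlier work.
Section~\ref{sec:identifiability} states the corrected theorem, and
Section~\ref{sec:violation} gives the counterexamples. We close with a
discussion in Section~\ref{sec:discussion}. The proofs of the positive results
are in Appendix~\ref{app:proofs}.

\section{Background and Related Work}
\label{sec:background}

We first fix the model and the statement in question, and then review the
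arguments that are available for statements of this kind.

\subsection{Problem Setup}
\label{sec:setup}

The instrument $Z\in\R^k$, the treatment $A\in\mathcal A\subseteq\R^m$ and the
outcome $Y\in\R^n$ follow the structural causal model
\begin{equation}
\label{eq:scm}
A=h(Z,V),\qquad Y=f(A,U),\qquad Z\ind(V,U).
\end{equation}
The noises $V\in\R^w$ and $U\in\mathcal U\subseteq\R^n$ are unobserved and may
depend on each other. In \citet{flowiv}, our $h,f,V,U$ are written
$f_a,f_y,U_a,U_y$. All sets and functions are Borel, and $P_X$ is the law
of $X$.

A function $f:\mathcal A\times\mathcal U\to\R^n$ is \emph{triangular monotone}
if each component $f_i$ depends only on $(a,u_1,\dots,u_i)$ and is either
strictly increasing in $u_i$ throughout or strictly decreasing in $u_i$
throughout. Having one direction per component is automatic for continuous
functions on $\R^m\times\R^n$, by connectedness.

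A \emph{candidate} consists of a random vector
$\Ut\in\tilde{\mathcal U}\subseteq\R^n$ and a triangular monotone function
$g:\mathcal A\times\tilde{\mathcal U}\to\R^n$ such that
\begin{equation}
\label{eq:candidate}
Z\ind(V,\Ut)\qquad\text{and}\qquad \bigl(Z,A,g(A,\Ut)\bigr)\eqd(Z,A,Y).
\end{equation}
The first condition gives $\Ut$ the independencies that the causal graph gives
$U$. The second says that the candidate fits the data. The components of $g$
need not have the same directions as those of $f$.

The \emph{printed statement} \citep[Theorem~1]{flowiv} concerns continuously
distributed variables. It assumes that $f$ is triangular monotone, that $A$ is
not independent of $Z$, and that
\begin{equation}
\label{eq:printed}
p_{A\mid Z}(a\mid z)>0\qquad\text{whenever } p_A(a)>0\text{ and }p_Z(z)>0 .
\end{equation}
It concludes that for every candidate there is an invertible $\psi$ with
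\begin{equation}
\label{eq:goal}
g(a,u)=f(a,\psi(u)).
\end{equation}
Equation~\eqref{eq:goal} means that $f$ and $g$ predict the same
counterfactuals \citep{nasr}. Without continuity it can only be meant almost
everywhere, since $g$ may be altered at a single value of $a$.

\subsection{Related Work}

Control function methods remove confounding by conditioning on the treatment
noise. \citet{imbens} recover this noise from a monotone treatment equation and
impose a common support condition. \citet{puli} call an instrument strong when
the density of the treatment \emph{given the confounder} is locally bounded
away from zero. \citet{florens} use measurable separability, which says that
the treatment and its noise have no nonconstant function in common.
\citet{kasy} shows that a control function need not exist when the treatment
noise is multidimensional. Our conditions on $h$ come from this literature.

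For scalar outcomes, \citet{torgovitsky} and \citet{dhault} identify monotone
outcome functions even with discrete instruments. The plan of showing that
$f(a,\cdot)^{-1}\circ g(a,\cdot)$ does not vary with $a$ goes back at least to
\citet{torgovitsky}. It is also the plan of \citet{flowiv}, and we keep it.
\citet{gunsilius} treats multivariate outcomes with a binary instrument and
takes uniqueness of the outcome transport map as a hypothesis. All of these
arguments work with conditional distributions.

Increasing triangular transport maps are due to \citet{rosenblatt} and
\citet{knothe}. Their uniqueness is classical and is usually proved by
induction on the dimension with conditional measures \citep{bogachev}. It
underlies several identifiability results for triangular models
\citep{xi,chen,symmetries}. Citing it would shorten the proof of
\citet{flowiv}, but would only move the work elsewhere.

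Our Lemma~\ref{lem:rigid} is a form of this uniqueness, so we claim only its
proof and the way it is applied. Both use familiar devices. The proof is a
Lyapunov function argument in the spirit of Poincar\'e recurrence, and
exchanging a variable with an independent copy is standard symmetrization, as
in proofs of the inequality of \citet{efron}. We are not aware of an earlier
proof of this identifiability result along these lines.
Table~\ref{tab:comparison} compares the routes.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\toprule
\textbf{Approach} & \textbf{Conditional laws} & \textbf{Rosenblatt transforms}
& \textbf{Uniqueness step}\\
\midrule
\citet{flowiv} & yes & two & coordinate by coordinate\\
Condition, then cite uniqueness & yes & none & imported\\
\textbf{This paper} & no & none & one expectation\\
\bottomrule
\end{tabular}
\caption{Ingredients of three routes to Equation~\eqref{eq:goal}.}
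\label{tab:comparison}
\end{table}

\section{Identifiability of the Outcome Function}
\label{sec:identifiability}

The corrected theorem has three assumptions. The first is that of
\citet{flowiv}. The other two express steps taken in their proof.

\begin{assumption}[Triangular Monotonicity]
\label{ass:tri}
The outcome function $f$ is triangular monotone.
\end{assumption}

We do not require $f(a,\cdot)$ to be continuous or onto, and its range may vary
with $a$.

\begin{assumption}[Strong IV]
\label{ass:strong}
For $P_V$-almost every $v$ and every Borel set $B\subseteq\mathcal A$,
\[
\Pr(A\in B)>0\quad\Longrightarrow\quad\Pr\bigl(h(Z,v)\in B\bigr)>0 .
\]
\end{assumption}

When densities exist, this is Condition~\eqref{eq:printed} with $V$ in place of
$Z$, a weak form of the strong IV condition of \citet{puli}. The proof of
\citet{flowiv} asserts that \eqref{eq:printed} makes $z\mapsto h(z,v)$ map the
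support of $Z$ onto $\mathcal A$ for each $v$, and uses \eqref{eq:printed} in
no other way. That implication is false (DGP~1 below). If one assumes the
surjectivity itself and $h$ is continuous in $z$, then
Assumption~\ref{ass:strong} holds for relatively open $B$, which suffices for
continuous outcome functions. Without some regularity, surjectivity says
nothing, as it can be arranged on a null set of instrument values.

\begin{assumption}[Determined Treatment Counterfactuals]
\label{ass:det}
There is a function $c$ such that $h(z',v)=c\bigl(z,h(z,v),z'\bigr)$ for all
$z,z',v$.
\end{assumption}

This holds if every $h(z,\cdot)$ is injective, as in a normalizing flow. It
also holds if $h(z,v)=h_1(z)+h_2(v)$ for arbitrary $h_1$ and $h_2$, which
covers all the synthetic experiments of \citet{flowiv}. Their proof conditions
on the level set $\{v:h(z,v)=a\}$, replaces this set by one of its points, and
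then treats the result as free of $a$. The step presumes that the level sets of
$h(z,\cdot)$ are the same for every $z$. Up to measurability, that is
Assumption~\ref{ass:det}.

\begin{theorem}[Identifiability]
\label{thm:main}
Suppose that Assumptions~\ref{ass:tri}--\ref{ass:det} hold, and let $(g,\Ut)$
be a candidate. There is a Borel bijection $\psi$ from a set of full
$P_{\Ut}$-measure onto a set of full $P_U$-measure such that
\[
g(a,u)=f(a,\psi(u))\qquad\text{for $P_A\otimes P_{\Ut}$-almost every }(a,u).
\]
Moreover:
\begin{enumerate}
\item[(a)] If $f(a,\cdot)$ and $g(a,\cdot)$ have the same range for each $a$,
then $\psi$ maps all of $\tilde{\mathcal U}$ onto $\mathcal U$.
\item[(b)] If $f$ and $g$ are continuous, then Assumption~\ref{ass:strong} is
needed only for relatively open $B$. If also $\mathcal U$ is open, then the
identity holds at every point of $\supp P_A\times\supp P_{\Ut}$ where its two
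sides are defined.
\end{enumerate}
\end{theorem}

In particular, for continuous flows with fully supported $A$ and $\Ut$,
Equation~\eqref{eq:goal} holds everywhere and $\psi$ is a bijection of $\R^n$.

The proof is in Appendix~\ref{app:proofs}. Its main step shows that a candidate
correctly predicts the effect of redrawing an individual's instrument. This
step does not use Assumption~\ref{ass:strong}, so it also tells us exactly how
strong the instrument must be. Call a triangular monotone function a
\emph{flow} if it is defined and continuous on $\R^m\times\R^n$ and maps $\R^n$
onto $\R^n$ for each $a$.

\begin{proposition}[Exact Strength of the Instrument]
\label{prop:sharp}
Suppose that Assumption~\ref{ass:det} holds, that $f$ is a flow, and that the
law of $U$ given $V$ has support $\R^n$ almost surely. The following are
equivalent.
\begin{enumerate}
\item[(i)] For every candidate in which $g$ is a flow, \eqref{eq:goal} holds on
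$\supp P_A\times\R^n$ for some bijection $\psi$ of $\R^n$.
\item[(ii)] Every continuous $\beta:\R^m\to\R$ for which $\beta(A)$ is almost
surely a function of $V$ is constant on $\supp P_A$.
\end{enumerate}
\end{proposition}

Condition~(ii) is the measurable separability of \citet{florens}, restricted to
continuous functions of the treatment. Within this class of models, the
proposition covers every case in which the conclusion is true, including cases
where Assumption~\ref{ass:strong} fails. For example, let $A=Z+V$ with $Z$
uniform on $[0,1]$ and $V$ normal. A function $\beta$ as in (ii) is constant on
$[v,v+1]$ for almost every $v$, and hence constant.

\section{Violation of the Assumptions}
\label{sec:violation}

We give three data-generating processes (DGPs) with scalar $Z$, $A$ and $Y$. In
each of them $f(a,u)=u$, so the treatment has no effect. In each, $Z$ is
relevant, \eqref{eq:printed} holds, and $Z,A,Y,U,\Ut$ have positive continuous
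densities on $\R$. DGPs~1 and~2 each refute the printed statement, and together
they show that neither Assumption~\ref{ass:strong} nor
Assumption~\ref{ass:det} can be dropped. We write $x_+=\max(x,0)$ and
$x_-=\max(-x,0)$.

\subsection{An Instrument That Moves Only Some Individuals}

Let $Z,V,\eta$ be independent standard normal variables, and set
\[
\text{DGP 1:}\qquad A=V+e^{Z}V_+^2,\qquad Y=U=V+\eta .
\]
For each $z$, the map $h(z,\cdot)$ is a $C^1$ bijection of $\R$ with derivative
at least one. Hence Assumption~\ref{ass:det} and \eqref{eq:printed} hold. The
instrument is relevant because $\E[A\mid Z]=e^Z/2$. Now take
\[
\Ut=V_++\eta,\qquad g(a,u)=u-a_- .
\]
Then $Z\ind(V,\Ut)$. Since $A_-=V_-$, we have $g(A,\Ut)=Y$ exactly, so
$(g,\Ut)$ is a candidate. Equation~\eqref{eq:goal} would say that
$u-a_-=\psi(u)$. This fails even in the almost everywhere sense, because $A_-$
is not almost surely constant.

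\subsection{Undetermined Treatment Counterfactuals}

Let $Z,R,\eta,\Ut$ be standard normal and $\Theta$ uniform on $(0,\pi)$, all
independent. Put $V=(\Theta,R)$ and $C=\tan(Z+\Theta)$, with $C=0$ at the
poles, and set
\[
\text{DGP 2:}\qquad A=C+e^{Z}C_+^2-e^{R}C_-^2,\qquad Y=U=R+\eta .
\]
For fixed $v$, the map $z\mapsto h(z,v)$ has a positive continuous derivative
between two consecutive poles and sends that interval onto $\R$. Thus $h(Z,v)$
has a positive density, and Assumption~\ref{ass:strong} holds.

By periodicity, $C$ is standard Cauchy and independent of $(Z,R,\eta)$. For
fixed $(z,r)$, the map from $C$ to $A$ is a $C^1$ bijection of $\R$ that fixes
zero and has derivative at least one. So the density $p(a\mid z,r)$ is
positive, continuous and bounded, which gives \eqref{eq:printed}. The
instrument is relevant because $\Pr(A>1\mid Z=z)$ is strictly increasing
in $z$.

The density $p(a\mid z,r)$ is free of $r$ when $a\ge0$ and free of $z$ when
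$a\le0$. Therefore $R\ind Z\mid A$, and so $Y\ind Z\mid A$. Let $\Phi$ be the
standard normal distribution function. The distribution function of $Y$ given
$A=a$ is $F_a(y)=\E[\Phi(y-R)\mid A=a]$, which is jointly continuous and
strictly increasing in $y$. It follows that
\[
g(a,u)=F_a^{-1}(\Phi(u))
\]
and $\Ut$ form a candidate. If \eqref{eq:goal} held almost everywhere, then
$g(A,\Ut)=\psi(\Ut)$ would be independent of $A$, and hence so would $Y$. But
$\Pr(A<-1\mid R=r)$ is strictly increasing in $r$, so $Y$ is positively
correlated with the event $\{A<-1\}$.

\subsection{A Direction That Depends on the Treatment}

The last example explains why monotonicity must be read with a direction that
does not depend on $a$. Let $Z,V,U$ be independent standard normal variables,
and set
\[
\text{DGP 3:}\qquad A=Z+V,\qquad Y=U .
\]
Assumptions~\ref{ass:tri}--\ref{ass:det} hold. Take $\Ut=U$, with $g(a,u)=u$
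for $a\ge0$ and $g(a,u)=-u$ for $a<0$. Each $g(a,\cdot)$ is strictly monotone
and \eqref{eq:candidate} holds by the symmetry of $U$, but \eqref{eq:goal}
fails.

\section{Discussion}
\label{sec:discussion}

The Flow IV identifiability theorem needs two conditions on the treatment
equation that its printed form omits. Once they are stated, the theorem follows
from the symmetry between two draws of the instrument and one expectation. The
same argument handles all dimensions, and discrete as well as continuous
variables.

For applications, the counterexamples show that overlap of the treatment
distributions across instrument values is not enough. What matters is how far
the instrument can move a given individual, and whether the data determine that
movement. Assumption~\ref{ass:det} cannot simply be removed, but we do not
claim that it is necessary in every model. We leave open which condition
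replaces Proposition~\ref{prop:sharp}(ii) when it fails.

\appendix

\section{Technical Proofs}
\label{app:proofs}

Besides Fubini's theorem, we use two textbook facts, both only for the
regularity of inverses. An injective Borel map from a Borel subset of $\R^d$ to
$\R^d$ has a Borel image and a Borel inverse
\citep[Corollary~15.2]{kechris}. An injective continuous map from an open
subset of $\R^d$ to $\R^d$ has a continuous inverse (invariance of domain). The
second fact is needed only for the pointwise statements.

For $x\in\R^d\setminus\{0\}$, let $\lambda(x)=\sign(x_i)\,e_i$, where $i$ is
the first index with $x_i\ne0$ and $e_i$ is the $i$th unit vector. Let
$\lambda(0)=0$. Call a Borel map $S$ from a Borel subset of $\R^d$ to $\R^d$
\emph{ordered} if
\begin{equation}
\label{eq:ordered}
\lambda(Sx-Sx')=\lambda(x-x')\qquad\text{for all $x,x'$ in its domain.}
\end{equation}
A triangular map whose $i$th component is strictly increasing in $x_i$ for each
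$i$ is ordered: if two points first differ in coordinate $i$, then so do their
images, and in the same direction. By \eqref{eq:ordered}, ordered maps are
injective, and their inverses and compositions are ordered on their natural
domains.

\begin{lemma}
\label{lem:rigid}
Let $S$ be ordered and let $X$ lie in its domain almost surely. If $SX\eqd X$,
then $SX=X$ almost surely.
\end{lemma}

\begin{proof}
Let $H(x)=\langle\lambda(Sx-x),\arctan x\rangle$, with $\arctan$ applied to
each coordinate. Almost surely $SX$ also lies in the domain of $S$, and then
$\lambda(S(SX)-SX)=\lambda(SX-X)$ by \eqref{eq:ordered}. Hence
\[
H(SX)-H(X)=\bigl\langle\lambda(SX-X),\ \arctan SX-\arctan X\bigr\rangle .
\]
The left side has mean zero, since $H$ is bounded and $SX\eqd X$. The right
side is zero when $SX=X$ and strictly positive otherwise.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
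After changing the signs of some coordinates of $U$ and of $\Ut$, we may assume
that every $f_i$ and $g_i$ is increasing in $u_i$. The maps
$(a,u)\mapsto(a,f(a,u))$ and $(a,u)\mapsto(a,g(a,u))$ are then ordered. Hence
so is $(a,u)\mapsto(a,T_au)$, where $T_a=f(a,\cdot)^{-1}\circ g(a,\cdot)$.
Inverting $f(A,\cdot)$ on both sides of the equality in \eqref{eq:candidate}
shows that $W=T_A\Ut$ is defined almost surely and that
\[
(Z,A,W)\eqd(Z,A,U).
\]

\emph{Step 1: redraw the instrument.}
Let $Z'$ be a copy of $Z$ that is independent of all other variables, and let
$A'=h(Z',V)$. Assumption~\ref{ass:det} gives $A'=c(Z,A,Z')$, so the last
display yields the first equality in
\begin{equation}
\label{eq:swap}
(A,A',T_A\Ut)\ \eqd\ (A,A',U)\ \eqd\ (A,A',T_{A'}\Ut).
\end{equation}
The second follows from the first, because exchanging $Z$ and $Z'$ exchanges
$A$ and $A'$ and preserves the laws of $(Z,Z',V,U)$ and $(Z,Z',V,\Ut)$.

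The outer terms of \eqref{eq:swap} are the images of $X=(A,A',\Ut)$ under the
ordered maps $S_1(a,a',u)=(a,a',T_au)$ and $S_2(a,a',u)=(a,a',T_{a'}u)$. Thus
$S_2^{-1}S_1X$ is defined almost surely and has the law of $X$.
Lemma~\ref{lem:rigid} gives $S_1X=S_2X$, that is,
\begin{equation}
\label{eq:key}
T_{A'}\Ut=T_A\Ut=W\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: use the strength of the instrument.}
The set $B=\{a\in\mathcal A:g(a,\Ut)\ne f(a,W)\}$ is determined by $(Z,V,\Ut)$,
which is independent of $Z'$. By \eqref{eq:key} and Fubini's theorem, for
almost every value of $(Z,V,\Ut)$, the probability over $Z'$ that
$h(Z',V)\in B$ is zero. Assumption~\ref{ass:strong} then gives $P_A(B)=0$. By
Fubini's theorem again, for $P_A$-almost every $a$,
\begin{equation}
\label{eq:final}
g(a,\Ut)=f(a,W)\qquad\text{almost surely.}
\end{equation}
Choose one such value $a_0$ and let $\psi=T_{a_0}$. This map is injective, and
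$\psi(\Ut)=W$ almost surely. As $W\eqd U$, its domain and its image have full
measure. Substituting $W=\psi(\Ut)$ in \eqref{eq:final} proves the main claim.

Part~(a) is immediate from $\psi=f(a_0,\cdot)^{-1}\circ g(a_0,\cdot)$. In
part~(b), continuity makes the set $B$ of Step~2 relatively open. If
$\mathcal U$ is open, then $\psi$ is continuous as well. The two sides of
\eqref{eq:goal} are then continuous on a set of full measure and agree almost
everywhere, so they agree at every point of that set in the support.
\end{proof}

It remains to derive the proposition from Step~1.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Assume (ii), and let $(g,\Ut)$ be a candidate in which $g$ is a flow. Each
$T_a$ is a bijection of $\R^n$, and $(a,u)\mapsto T_a^{-1}u$ is continuous by
invariance of domain. Step~1 applies with the roles of $(f,U)$ and $(g,\Ut)$
exchanged, so $T_A^{-1}U=T_{A'}^{-1}U$ almost surely. Given $(Z,Z',V)$, the
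treatments $A$ and $A'$ are fixed and $U$ has full support. By continuity,
$T_A^{-1}=T_{A'}^{-1}$ on all of $\R^n$, almost surely.

Fix $u$, and let $\beta(a)$ be a coordinate of $T_a^{-1}u$. By Fubini's theorem
there is a value $z'$ with $\beta(A)=\beta(h(z',V))$ almost surely. So $\beta$
is constant on $\supp P_A$ by (ii). Hence $T_a$ is the same bijection $\psi$
for all $a\in\supp P_A$, which is (i).

Conversely, assume (i) and let $\beta$ be as in (ii). Define
\[
\Ut=U-\beta(A)e_1,\qquad g(a,u)=f\bigl(a,u+\beta(a)e_1\bigr).
\]
Then $g$ is a flow and $g(A,\Ut)=Y$. Also $Z\ind(V,\Ut)$, because $\Ut$ is
almost surely a function of $(V,U)$. By (i) and the injectivity of
$f(a,\cdot)$, we have $u+\beta(a)e_1=\psi(u)$ for all $a\in\supp P_A$. Thus
$\beta$ is constant on $\supp P_A$.
\end{proof}

\end{document}
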